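# A Sharp Detection Threshold for Event-Triggered Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ET-GP-UCB optimizes a time-varying objective by running GP-UCB and discarding its data when an observation leaves a confidence interval. The interval is calibrated by a union bound with freely chosen weights $\pi_n$. We show that these weights decide whether the algorithm works when change is slow. For $\pi_n\propto n\exp((\ln n)^\theta)$ there is a threshold at $\theta=1/2$. Below it, the trigger detects the change with probability tending to one. Above it, which includes the customary choice $\pi_n\propto n^2$, the trigger asymptotically fires no more often than on a static objective, even after the objective has been renewed many times. The average regret then stays above a positive constant, however small the rate of change. These results hold for the squared exponential kernel in every dimension. On finite domains, we also show that weights below the threshold give vanishing average regret, with no reset window and no information on the rate of change.

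## 1 Introduction

In time-varying Bayesian optimization (TVBO), an algorithm must decide when its data is out of date. Brunzema et al. (2025) leave this decision to an event trigger. Their algorithm, ET-GP-UCB, compares each observation with the prediction of a static Gaussian process (GP) and resets when the two disagree.

Their regret bound comes from forcing resets into a window $[\underline N,\bar N]$ computed from bounds on the rate of change $\varepsilon$. It holds for every trigger. In their experiments, however, the best variant never forces a reset, and they leave a trigger-specific analysis open.

The trigger has one ingredient that appears to have received no attention. Its $n$-th test gets a share $1/\pi_n$ of the false-alarm budget. Any shares summing to one are valid, and Brunzema et al. suggest $\pi_n=\pi^2n^2/6$, following Srinivas et al. (2010). In the usual analysis of GP-UCB, such a choice affects only constants. We ask whether it matters once the confidence bound is used as a test. Our contributions are:

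*(i)* A threshold in the weights that separates detection probability one from no detection power;

*(ii)* A lower bound $\mathbb E R_T\ge cT$, with $c$ independent of $\varepsilon$, above the threshold and hence for the customary weights;

*(iii)* Vanishing average regret below the threshold on finite domains, which is to our knowledge the first guarantee for ET-GP-UCB without a window.

## 2 Problem Setting

Let $\mathbb X\subset\mathbb R^d$ be compact with at least two points, and let $g,g_1,g_2,\dots$ be independent samples of $\mathcal{GP}(0,k)$. We use the model of Bogunovic et al. (2016),
$$f_1=g_1,\qquad f_t=\sqrt{1-\varepsilon}\,f_{t-1}+\sqrt\varepsilon\,g_t,\qquad y_t=f_t(x_t)+w_t,$$
with independent noise $w_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The regret is $R_T=\sum_{t\le T}(\max f_t-f_t(x_t))$. We write $\|\cdot\|$ for the supremum norm, $H$ for the reproducing kernel Hilbert space of $k$, and $\gamma_n$ for the maximum information gain of $n$ observations.

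**Assumption 1.** The kernel is continuous with $k(x,x)\le1$, the process $g$ has continuous paths, $H$ is dense in $C(\mathbb X)$, and $\gamma_n=O(\ln^q n)$ for some $q\ge1$.

This holds for the squared exponential (SE) kernel with $q=d+1$ (Steinwart, 2001; Srinivas et al., 2010, Theorem 5). It holds with $q=1$ for every nonsingular kernel matrix on a finite domain, scaled so that $k(x,x)\le1$.

**Assumption 2.** The exploration parameters $\beta_t>0$ are nondecreasing, with $\beta_t=\Theta(\ln t)$ and $\beta_{t+1}-\beta_t=O(1/t)$.

This covers both the theoretical schedule of Brunzema et al. and the practical schedule $0.8\ln(4t)$.

**Definition 1** (ET-GP-UCB without a window; Brunzema et al., 2025, Algorithm 1). Let $\mu_t,\sigma_t$ be the mean and standard deviation of the static GP posterior given the current data, and let $b_t=\sqrt{\beta_t}\,\sigma_t$. The query $x_t$ maximizes $\mu_t+b_t$, with a fixed measurable rule for ties. The *age* $n$ of round $t$ is $t$ minus the time of the previous alarm, or $t$ if there was none. For a fixed $\delta\in(0,1)$, an *alarm* is raised if
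$$|y_t-\mu_t(x_t)|>z_n\big(\sigma_t(x_t)+\sigma\big),\qquad z_n=\sqrt{2\ln(2\pi_n/\delta)}.\tag{1}$$
After an alarm, the data is replaced by $\{(x_t,y_t)\}$. Otherwise this pair is added to the data.

We call the rounds after one alarm, up to and including the next, a *block*. The first block starts at round 1, and $\tau$ denotes the time of the first alarm. We study the weights
$$\pi_n=c_\theta\, n\exp\big((\ln n)^\theta\big),\qquad 0<\theta\le1,$$
where $c_\theta\ge1$ makes $\sum_n1/\pi_n=1$. The customary choice is $\theta=1$.

If $\varepsilon=0$, the residual in the first block is conditionally $\mathcal N(0,\sigma_t^2(x_t)+\sigma^2)$. The probability $p_0$ of ever raising a false alarm is therefore at most $\sum_ne^{-z_n^2/2}=\delta/2$, for every $\theta$.

**Problem Statement.** The objective decorrelates within about $1/\varepsilon$ rounds. We let $\varepsilon\to0$ with the algorithm fixed and consider horizons $T=T(\varepsilon)\ge1/\varepsilon$. For which $\theta$ does the trigger fire, and for which does $\mathbb ER_T/T$ tend to zero?

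Throughout, $L=\ln(1/\varepsilon)$, the exponent $a>1$ is arbitrary but fixed, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may change between occurrences and never depend on $\varepsilon$ or $T$.

## 3 Related Work and Background

**Time-Varying Bayesian Optimization.** For the SE kernel, known $\varepsilon$ and long horizons, Bogunovic et al. (2016) obtain average regret $\tilde O(\varepsilon^{1/8})$ with periodic resets and $\tilde O(\varepsilon^{1/6})$ with a time-varying posterior. Mandl and Kekkonen (2026) improve the latter to $\tilde O(\varepsilon^{1/4})$. Algorithm-independent lower bounds (Bogunovic et al., 2016; Bardou and Thiran, 2025) must therefore vanish with $\varepsilon$ in this model. Our lower bound concerns specific algorithms and does not vanish.

**Restart Tests.** Wei and Luo (2021) and Hong et al. (2023) adapt to unknown change using tests on averages together with additional exploration. Closest in spirit to our work, Gerogiannis et al. (2024) show that the tests of Wei and Luo cannot fire at practical horizons, because their thresholds exceed the range of the test statistics. That obstruction disappears asymptotically. The one found here appears asymptotically, for a test that performs well in experiments.

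**Sequential Testing.** Rule (1) is a Shewhart test (see Moustakides, 2014) with a growing threshold, whereas classical tests of power one use sums (Lai, 1977). For independent Gaussian data with a known reference mean and a fixed shift, the value $\theta=1/2$ follows from the Borel–Cantelli lemmas. Here the reference is a misspecified regression estimate that also selects the queries.

**Misspecified GP Bandits.** The standard estimate allows a model error of size $A$ to move $\mu_t(x)$ by $A\sqrt t\,\sigma_t(x)/\sigma$ (Bogunovic and Krause, 2021; see Maran and Szepesvári, 2026, for sharper guarantees under misspecification). This is too weak for us, since one badly extrapolated prediction would cause an alarm. We instead view the GP-UCB update as a subgradient step. This lets us adapt the last-iterate technique of Shamir and Zhang (2013) and the contraction argument for subgradient flows (Brézis, 1973).

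## 4 Detection Threshold and Regret Lower Bound

Define
$$T_\theta=\varepsilon^{-1}\exp\big(\sigma^2L^{2\theta-1}/100\big).$$
For the customary weights, $T_1=\varepsilon^{-1-\sigma^2/100}$. The constant 100 is not optimized.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon T\to\infty$.*

*(i) If $\theta<1/2$, then $\mathbb P(\tau\le T)\to1$.*

*(ii) If $\theta>1/2$ and $T\le T_\theta$, then $\mathbb P(\tau\le T)\to p_0\le\delta/2$.*

**Sketch of proof.** The largest of $n$ noise terms is about $\sigma\sqrt{2\ln n}$, and $\sigma z_n$ exceeds this by a margin of order $(\ln n)^{\theta-1/2}$. If the margin vanishes, a persistent prediction error is eventually pushed over the threshold by noise. If it diverges, we need to exclude large prediction errors, which the following lemma does. The full proof is in Appendix C. ∎

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $1/\varepsilon\le T\le\varepsilon^{-a}$, and put $A=\max_{t\le T}\|f_t\|$. W.h.p., GP-UCB without resets satisfies*
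$$|\mu_t(x_t)|\le A+2(\ln L)^{2q+7}\qquad\text{for all }\varepsilon^{-1/4}\le t\le T.$$

Thus, at its own queries, GP-UCB exceeds the size of the objective by only a power of $\ln\ln(1/\varepsilon)$, although its model is wrong.

A silent trigger does not by itself imply large regret. GP-UCB leaves points whose values fall, so it might follow the optimum without resetting. The next result excludes this.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\theta>1/2$. There is $c>0$ such that, for all small $\varepsilon$ and all $\varepsilon^{-1}L^{2q+4}\le T\le T_\theta$, ET-GP-UCB satisfies*
$$\mathbb ER_T\ \ge\ \mathbb E\big[R_T\mathbf 1\{\tau>T\}\big]\ \ge\ cT.$$
*For GP-UCB without resets, $\mathbb ER_T\ge cT$ holds for all $\varepsilon^{-1}L^{2q+4}\le T\le\varepsilon^{-a}$.*

**Sketch of proof.** With constant probability, the whole objective lies below the value predicted at the queries for $1/\varepsilon$ rounds. During that time, $\mu_t$ follows a subgradient flow of the convex function $u\mapsto\max(u+b_t)$. The objective controls the speed of this flow but not its path. The queries therefore cannot respond to the location of the maximizer. The full proof is in Appendix D. ∎

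For the customary weights, we draw three consequences.

*(i)* Without forced resets, no expected regret bound $\tilde O(T^{1-b}+\varepsilon^bT)$ holds for any $b>0$.

*(ii)* A lower reset bound $\underline N$ does not help, since the regret in Theorem 2 is incurred without any alarm. The theorem thus applies to the variant with $\bar N=T$ that Brunzema et al. favor.

*(iii)* If $\underline N\to\infty$ and $\bar N\le T_1$, then w.h.p. the first reset occurs exactly at $\bar N$ (Appendix C). The trigger has no influence on it.

These asymptotic statements do not contradict the experiments of Brunzema et al. For their values $\sigma^2=0.02$, $\delta=0.1$ and $n=400$, the margin $\sigma(z_n-\sqrt{2\ln n})$ is about $0.3$, well below the prior standard deviation of one.

## 5 Weights for Tracking without a Reset Window

On finite domains, which include the sensor and stock benchmarks of Brunzema et al., weights below the threshold repair the algorithm.

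**Theorem 3.** *Let Assumptions 1 and 2 hold with $\mathbb X$ finite and $\beta_t\ge20|\mathbb X|\ln t$. If $\theta<1/2$ and $1/\varepsilon\le T\le\varepsilon^{-a}$, then ET-GP-UCB satisfies $\mathbb ER_T/T\to0$.*

**Sketch of proof.** A block can be long only if the objective at some point spends much of that block in a short interval, which is unlikely. Hence most rounds belong to blocks of length $o(1/\varepsilon)$, in which the static model is accurate. A restart lemma shows that alarms are nevertheless rare enough for the cost of relearning to vanish. The full proof is in Appendix E. ∎

Theorems 2 and 3 apply to the same kernel, noise level, exploration schedule and false-alarm budget. Changing only the weights turns constant average regret into vanishing average regret.

## 6 Conclusion and Future Work

Every admissible choice of weights gives the trigger the same false-alarm guarantee, but the choice determines whether it detects slow change. The customary weights lie on the wrong side of the threshold.

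Several cases remain open. We do not treat $\theta=1/2$, and our lower bound for ET-GP-UCB stops at the horizon $T_\theta$. Theorem 3 gives no rate and is limited to finite domains. On a continuum, the queries might follow a level set of the objective and so conceal a small drift, which our argument does not exclude. We have also not studied the choice of $\theta$ empirically.

---

# Supplementary Material

## A Preliminaries

We assume throughout that $\varepsilon$ is small and $1/\varepsilon\le T\le\varepsilon^{-a}$. Put
$$\varrho=\sqrt{1-\varepsilon},\qquad n_0=\lceil\varepsilon^{-1/4}\rceil,\qquad e_t=\mu_t(x_t)-f_t(x_t),\qquad r_t=e_t-w_t.$$
Let $\mathcal F_t$ be generated by $f_1,\dots,f_t$ and $w_1,\dots,w_{t-1}$. Then $x_t$ and $e_t$ are $\mathcal F_t$-measurable, and $w_t$ is independent of $\mathcal F_t$.

**Regression facts.** Write $k_x=k(\cdot,x)$ and $V_t=\sigma^2I+\sum_jk_{x_j}\otimes k_{x_j}$, summing over the current data. Then $\mu_t=V_t^{-1}\sum_jy_jk_{x_j}$. Define
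$$\langle u,v\rangle_t=\langle u,V_tv\rangle_H,\qquad s_t(x)=\langle k_x,V_t^{-1}k_x\rangle_H=\sigma_t^2(x)/\sigma^2,\qquad s_t=s_t(x_t).$$
Within a block, for $u\in H$,
$$u(x)^2\le s_t(x)\|u\|_t^2,\qquad V_t\preceq V_{t+1}\preceq(1+s_t)V_t,\qquad \mu_{t+1}=\mu_t-r_tV_{t+1}^{-1}k_{x_t}.\tag{2}$$
In particular, $|\mu_{t+1}(x)-\mu_t(x)|\le|r_t|\sqrt{s_t(x)s_t}$. With $v=\mu_t-u$, expanding the square gives the usual ridge recursion (cf. Azoury and Warmuth, 2001),
$$\|\mu_{t+1}-u\|_{t+1}^2\le\|v\|_t^2+v(x_t)^2-2r_tv(x_t)+r_t^2s_t.\tag{3}$$
For any set $J$ of rounds in one block,
$$\sum_{j\in J}s_j\le C\gamma_{|J|}.\tag{4}$$
Indeed, deleting the other observations only increases these variances, and afterwards $\sum_J\ln(1+s_j)\le2\gamma_{|J|}$ with $s_j\le\sigma^{-2}$ (cf. Cai et al., 2021).

**Gaussian facts.** We use four standard results (Ledoux and Talagrand, 1991; Bogachev, 1998).

- Concentration: $\mathbb P(\|g\|>\mathbb E\|g\|+u)\le e^{-u^2/2}$.
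- Lévy's inequality: partial sums of independent symmetric vectors satisfy $\mathbb P(\max_{j\le n}\|S_j\|>u)\le2\mathbb P(\|S_n\|>u)$.
- Support: since $H$ is dense, $g$ lies in any nonempty open subset of $C(\mathbb X)$ with positive probability.
- Shifts: translating a symmetric set by a vector of Cameron–Martin norm $h$ leaves at least a fraction $e^{-h^2/2}$ of its centered Gaussian measure.

**Lemma 2.** *Let $\xi_{t,j}=f_j-\varrho^{j-t}f_t$ for $j\ge t$. This process is independent of $\mathcal F_t$ and of the noise.*

*(a) For $W\le2/\varepsilon$, we have $\mathbb E\max_{t\le j\le t+W}\|\xi_{t,j}\|^2\le C\varepsilon W$.*

*(b) W.h.p., $A\le1.01\sqrt{2\ln(\varepsilon TL)}$.*

*(c) For Lipschitz $\Phi$, the average of $\Phi(f_j)$ over $n$ consecutive rounds has variance $O(1/(\varepsilon n))$.*

**Proof.** The variables $\varrho^{t-j}\xi_{t,j}$ are partial sums of independent symmetric terms, and the last has the law of $(\varrho^{-2W}-1)^{1/2}g$. Lévy's inequality gives (a).

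Likewise, the variables $\varrho^{t-j}f_j$ are partial sums ending in a copy of $\varrho^{-W}g$. For $W=\lceil1/(\varepsilon L)\rceil$ we have $\varrho^{-W}\to1$. Concentration and a union bound over at most $\varepsilon TL+1$ windows give (b).

For (c), note that $\operatorname{Cov}(\Phi(f_t),\Phi(f_j))=\operatorname{Cov}(\Phi(f_t),\Phi(f_j)-\Phi(\xi_{t,j}))=O(\varrho^{j-t})$. ∎

In particular, w.h.p. $A$ and all $|w_t|$ with $t\le T$ are at most $C\sqrt L$.

**Lemma 3.** *GP-UCB without resets has the following properties.*

*(a) The law of the first $n_0$ observations is within $o(1)$ in total variation of their law for $\varepsilon=0$.*

*(b) W.h.p., $\|\mu_{n_0}\|\le\ln L$ and $\bar\sigma:=\|\sigma_{n_0}\|\le C\ln L/\sqrt L$.*

*(c) W.h.p., $\max\mu_t\ge-A-1$ for all $n_0\le t\le T$. If $\varepsilon T\to\infty$, then w.h.p. also $\max\mu_t\ge-C_0$ for all $T/2\le t\le T$, with a constant $C_0>0$.*

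**Proof.** (a) Condition on the sequence $(f_t)$. The Kullback–Leibler divergence from the run on the frozen objective $f_1$ is at most $\sum_{t\le n_0}\|f_t-f_1\|^2/(2\sigma^2)$. Its mean is $O(\varepsilon n_0^2)=o(1)$, so Pinsker's inequality applies.

(b) By (a), we may take $\varepsilon=0$, keeping $L$ and $n_0$. Then $\|\mu_t\|$ is at most the posterior expectation of $\|f_1\|$, which is a martingale. Doob's inequality gives $\sup_t\|\mu_t\|\le\ln L$ w.h.p. By (4), some $t\in[n_0/2,n_0]$ has $b_t(x_t)=o(1)$. The choice of $x_t$ then gives $\|b_t\|\le2\ln L+o(1)$. Finally, $\beta_t\ge cL$ and $\sigma_{n_0}\le\sigma_t$.

(c) Fix $\phi_0\in H$ with $1\le\phi_0\le2$. The normal equations give
$$\sum_{j<t}\phi_0(x_j)\mu_t(x_j)=\sum_{j<t}\phi_0(x_j)f_j(x_j)+\sum_{j<t}\phi_0(x_j)w_j-\sigma^2\langle\mu_t,\phi_0\rangle_H.$$
W.h.p., the last two terms are $O(\sqrt{tL})$ for all $t\le T$. This follows from sub-Gaussian martingale concentration and from $\sigma^2\|\mu_t\|_H^2\le\sum_{j<t}y_j^2$. Dividing by $\sum_{j<t}\phi_0(x_j)$ gives, for $t\ge n_0$,
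$$\max\mu_t\ge-\min\Big\{A,\ \frac2{t-1}\sum_{j<t}\|f_j\|\Big\}-1.$$
If $\varepsilon T\to\infty$, Lemma 2(c) gives $\sum_{j\le T}\|f_j\|\le(\mathbb E\|g\|+1)T$ w.h.p., which proves the second claim. ∎

Call round $t$ *$(n,m)$-exposed* if its age is at most $n$ and $|e_t|\ge z_n\sigma_t(x_t)+m$.

**Lemma 4.** *Let $0<m\le1$. From any fixed time on, the probability that the next $J$ such rounds occur and raise no alarm is at most $\exp\big(-cJe^{z_nm/\sigma}/(z_n\pi_n)\big)$.*

**Proof.** Exposure is $\mathcal F_t$-measurable, and $z_n$ increases with $n$. An exposed round raises an alarm if $-\operatorname{sign}(e_t)w_t>\sigma z_n-m$. By the Gaussian tail lower bound, this has conditional probability at least
$$cz_n^{-1}e^{-(z_n-m/\sigma)^2/2}\ge ce^{z_nm/\sigma}/(z_n\pi_n).$$
Condition successively on the exposed rounds. ∎

In Appendices B–D, all quantities refer to GP-UCB without resets. This run coincides with ET-GP-UCB through round $\tau$.

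## B Proof of Lemma 1

We work on the events of Lemma 3(b,c), with $A$ and all $|w_t|$ at most $C\sqrt L$. For $n_0\le j\le T$,
$$s_j(x)\le\bar s:=C\ln^2L/L,\qquad \|b_j\|\le\sqrt{\beta_T}\,\bar\sigma\le C\ln L.$$
Hence $\mu_j(x_j)\ge\max\mu_j-C\ln L\ge-A-C\ln L$, which is the lower bound.

For the upper bound, note from (4) that the $n$-th largest $s_j$ is at most $C\gamma_n/n$. Therefore
$$S:=\sum_{j=n_0}^Ts_j^2\le L\bar s^2+\sum_{n>L}(C\gamma_n/n)^2\le C(\ln L)^{2q+4}/L.\tag{5}$$

**Step 1: a subgradient inequality.** Put $U_j=\mu_j(x_j)+b_j(x_j)-\sqrt{\beta_j}\,\bar\sigma$, so that $U_j\le\mu_j(x_j)\le U_j+C\ln L$. For $n_0\le i\le j$, let
$$d_{ij}=\mu_j(x_j)-\mu_i(x_j),\qquad D_{ij}=\|\mu_j-\mu_i\|_j^2.$$
Since $x_i$ maximizes $\mu_i+b_i$,
$$d_{ij}\ge U_j-U_i+\sqrt{\beta_j}\big(\bar\sigma-\sigma_j(x_j)\big)-\sqrt{\beta_i}\big(\bar\sigma-\sigma_i(x_j)\big)\ge U_j-U_i.\tag{6}$$

Let $\omega_{n_0}=1$ and $\omega_{j+1}=\omega_j/(1+2s_j)$. From (3) and $d_{ij}^2\le s_jD_{ij}$,
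$$\omega_{j+1}D_{i,j+1}\le\omega_jD_{ij}+\omega_{j+1}\big(-2e_jd_{ij}+r_j^2s_j+2w_jd_{ij}-d_{ij}^2\big).$$
The ratio $\omega_{j+1}/\omega_i\le1$ is $\mathcal F_j$-measurable. For each $i$, the process
$$\exp\Big(\frac1{2\sigma^2}\sum_{j=i}^{t-1}\frac{\omega_{j+1}}{\omega_i}\big(2w_jd_{ij}-d_{ij}^2\big)\Big)$$
is therefore a supermartingale in $t$. By Ville's inequality, with probability at least $1-1/T$ none of these processes exceeds $T^2$. On that event, for all $n_0\le i\le t\le T$,
$$\omega_tD_{it}+2\sum_{j=i}^{t-1}\omega_{j+1}e_jd_{ij}\le\sum_{j=i}^{t-1}\omega_{j+1}r_j^2s_j+CL\omega_i.\tag{7}$$

**Step 2: an excursion.** Let $\Lambda=(\ln L)^{2q+7}$, and suppose that $t\in[n_0,T]$ is the first time with $U_t>A+\Lambda$. Then $|r_j|\le C\sqrt L$ for $n_0\le j<t$. Let $i_0\ge n_0$ be minimal with $U_j\ge A+1$ on $[i_0,t]$. On this interval $e_j\ge1$.

If $i_0=n_0$, then $U_{i_0}\le\ln L$. Otherwise (6) and (2) give $U_{i_0}\le A+1+\bar s|r_{i_0-1}|\le A+2$. In both cases $U_{i_0}\le A+\ln L$.

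Set $\alpha_j=\omega_{j+1}e_j$ for $i_0\le j<t$, and $\alpha_t=L\omega_t$. We have
$$\sum_{j=i}^{t-1}\omega_{j+1}s_j=\frac{\omega_i-\omega_t}2,\qquad 2Ld_{it}\le D_{it}+L^2\bar s.$$
Thus (6) and (7) give, with $B=CL\ln^2L$,
$$\sum_{j=i}^t\alpha_j(U_j-U_i)\le B\omega_i\qquad(i_0\le i\le t).\tag{8}$$

**Step 3: from averages to the last value.** Define
$$Q_i=\sum_{j=i}^t\alpha_j,\qquad\bar U_i=\frac1{Q_i}\sum_{j=i}^t\alpha_jU_j,\qquad h_i=\frac{\omega_i}{Q_i}.$$
Then $\bar U_t=U_t$ and $h_t=1/L$, and (8) reads $\bar U_i-U_i\le Bh_i$. It follows that
$$\bar U_{i+1}-\bar U_i=\frac{\alpha_i}{Q_{i+1}}(\bar U_i-U_i)\le B\omega_i\Big(\frac1{Q_{i+1}}-\frac1{Q_i}\Big)=B\big((1+2s_i)h_{i+1}-h_i\big).$$
Summing over $i_0\le i<t$ and using $\bar U_{i_0}\le U_{i_0}+Bh_{i_0}$ yields
$$U_t\le U_{i_0}+B\Big(\frac1L+2\sum_is_ih_{i+1}\Big).\tag{9}$$

Since $e_i\ge1$, we have $h_i\le(1+2s_i)h_{i+1}/(1+h_{i+1})$. As $s_i\le1/2$, backward induction gives $h_i\le1$. Consequently,
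$$h_i\le h_{i+1}-\tfrac12h_{i+1}^2+2s_ih_{i+1}\le h_{i+1}-\tfrac14h_{i+1}^2+4s_i^2.$$
Summing gives $\sum_ih_{i+1}^2\le4/L+16S$, and so $2\sum_is_ih_{i+1}\le4/L+17S$. By (5) and (9),
$$U_t\le A+C(\ln L)^{2q+6}<A+\Lambda,$$
a contradiction. Hence $\mu_t(x_t)\le A+\Lambda+C\ln L\le A+2\Lambda$ on $[n_0,T]$. ∎

## C Proof of Theorem 1

**Part (i).** We may assume $T\le\varepsilon^{-2}$. By the support property, $\mathbb P(\max g\le-C_0-4)>0$. Apply Lemma 2(c) to a Lipschitz function lying between the indicators of $\{\max f\le-C_0-4\}$ and $\{\max f\le-C_0-3\}$. W.h.p., at least $cT$ rounds in $[T/2,T]$ then have $\max f_t\le-C_0-3$.

By (4), all but $C\sqrt T\gamma_T$ rounds have $s_t\le T^{-1/2}$, and hence $b_t(x_t)\le1$ and $z_T\sigma_t(x_t)\le1$. In a round with both properties, Lemma 3(c) gives $e_t\ge2$. So w.h.p. at least $cT$ rounds are $(T,1)$-exposed. Since $z_T\ge\sqrt{2L}$ and $\theta<1/2$,
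$$\frac{Te^{z_T/\sigma}}{z_T\pi_T}\ge\frac{c}{\sqrt L}\exp\big(\sqrt{2L}/\sigma-(2L)^\theta\big)\to\infty.$$
Lemma 4 gives $\mathbb P(\tau>T)\to0$.

**Part (ii).** By Lemma 3(a), $\mathbb P(\tau\le n_0)\to p_0$. It remains to show that w.h.p. (1) holds at no $t\in[n_0,T]$.

The series $\sum_t\exp(-(\sqrt{2\ln t}+1)^2/2)$ converges. So w.h.p. $|w_t|\le\sigma\sqrt{2\ln t}+\sigma$ for all $t\ge n_0$. Since $T\le T_\theta$, Lemma 2(b) gives $2A\le0.286\,\sigma L^{\theta-1/2}$ w.h.p. With Lemma 1, we obtain
$$|r_t|\le\sigma\sqrt{2\ln t}+0.29\,\sigma L^{\theta-1/2}\qquad(n_0\le t\le T).$$
On the other hand, $\ln t\ge L/4$, so
$$z_t-\sqrt{2\ln t}\ge\sqrt{2\ln t+2(\ln t)^\theta}-\sqrt{2\ln t}\ge(2-\sqrt2)(\ln t)^{\theta-1/2}\ge0.292\,L^{\theta-1/2}.$$
Thus $|r_t|<\sigma z_t$ throughout $[n_0,T]$. ∎

For consequence (iii) in Section 4, it remains to consider $t\in[\underline N,n_0]$. By Lemma 3(a), (1) holds at some such $t$ with probability at most $\sum_{n\ge\underline N}\delta/(2\pi_n)+o(1)$, which tends to zero.

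## D Proof of Theorem 2

Let $W=\lceil1/\varepsilon\rceil$ and $\eta=L^{q+1}W/T$, so that $\eta\le2L^{-q-3}$. For $T/2\le t\le T-W$, let $I_t=\{t,\dots,t+W-1\}$. Call $I_t$ *regular* if:

1. $\sum_{j\in I_t}s_j\le\eta$ and $s_t\le\eta/W$;
2. $|e_j|,|w_j|\le C\sqrt L$ on $I_t$, and $\max\mu_t\ge-C_0$;
3. $\big\|\sum_{i=t}^jw_iV_{i+1}^{-1}k_{x_i}\big\|_t\le\sqrt{L\eta}$ for all $j\in I_t$.

By (4), condition 1 fails for a fraction $O(1/L)$ of the times $t$. Condition 2 holds w.h.p. for all $t$, by Lemmas 1 and 3. For condition 3, stop the martingale just before $\sum s_i$ exceeds $\eta$. Its second moment is then at most $\sigma^2\eta$, because $\|V_{i+1}^{-1}k_{x_i}\|_t^2\le s_i$. By Doob's inequality, the probability that condition 1 holds and condition 3 fails is at most $\sigma^2/L$. Hence
$$\sum_t\mathbb P(I_t\text{ is not regular})=o(T).\tag{10}$$

### D.1 The Queries Follow a Predetermined Path

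Suppose that $e_j>0$ on $I_t$. Starting at zero, place intervals of lengths $e_t,e_{t+1},\dots,e_{t+W-1}$ end to end. Set $x(\lambda)=x_j$ when $\lambda$ lies in the interval of round $j$.

**Lemma 5.** *Fix $\phi\in H$. Take two continuations of the same data at time $t$, both regular and with all $e_j>0$, and mark the second by primes. Then, uniformly over such pairs and over the common range of $\lambda_1$,*
$$\int_0^{\lambda_1}\big[\phi(x(\lambda))-\phi(x'(\lambda))\big]\,d\lambda=o(W).$$

**Proof.** Put $v_j=V_t^{-1}k_{x_j}$, so that $\langle v_j,u\rangle_t=u(x_j)$. By (2), $V_t\preceq V_j\preceq e^\eta V_t$ for $t\le j\le t+W$. Therefore
$$\|v_j\|_t^2\le2s_j,\qquad\sum_{j\in I_t}\|v_j\|_t\le\sqrt{2W\eta},\qquad\|v_j-V_{j+1}^{-1}k_{x_j}\|_t\le\eta\|v_j\|_t.\tag{11}$$
Define $\nu(\lambda_1)=\mu_t-\int_0^{\lambda_1}V_t^{-1}k_{x(\lambda)}\,d\lambda$. If $\lambda$ lies in the interval of round $j$, then (2), (11) and regularity give
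$$\|\mu_j-\nu(\lambda)\|_t\le\sqrt{L\eta}+\eta\sum_{i\in I_t}e_i\|v_i\|_t+e_j\|v_j\|_t\le\zeta:=C\sqrt{L\eta}\,(1+\eta\sqrt W).$$
The comparison of $V_j$ with $V_t$ and Assumption 2 also give, for every $x$,
$$|b_j(x)-b_t(x)|\le C\eta\sqrt{Ls_t(x)}\le C\zeta\sqrt{s_t(x)}.$$

Let $\lambda$ belong to round $j$ of the first continuation and round $i$ of the second. Each query maximizes its own acquisition function, so
$$\langle v_j-v_i',\mu_j-\mu_i'\rangle_t\ge b_j(x_i')-b_j(x_j)+b_i'(x_j)-b_i'(x_i')\ge-C\zeta\big(\|v_j\|_t+\|v_i'\|_t\big).$$
Replacing $\mu_j,\mu_i'$ by $\nu(\lambda),\nu'(\lambda)$ gives
$$\frac d{d\lambda}\|\nu-\nu'\|_t^2=-2\langle v_j-v_i',\nu-\nu'\rangle_t\le C\zeta\big(\|v_j\|_t+\|v_i'\|_t\big).$$
We integrate from $\nu(0)=\nu'(0)$ and use (11):
$$\|\nu-\nu'\|_t^2\le C\zeta\sqrt{LW\eta}\le CL\eta W(W^{-1/2}+\eta).$$
The integral in the lemma equals $\langle\phi,\nu'(\lambda_1)-\nu(\lambda_1)\rangle_t$, and $\|\phi\|_t^2\le CT$. Since $T\eta=L^{q+1}W$, its square is at most $CL^{q+2}W^2(W^{-1/2}+\eta)=o(W^2)$. ∎

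### D.2 Two Scenarios

Choose $\phi\in H$ with $\max\phi=1$ and $\min\phi=-1$. To obtain it, take an element of $H$ that is not a multiple of $\phi_0$, subtract the multiple of $\phi_0$ that makes its maximum and minimum sum to zero, and rescale.

By Lemma 2(a), there is a constant $C_1$ with $\mathbb P(\max_{j\in I_t}\|\xi_{t,j}\|\le C_1)\ge1/2$. Put $K=8(C_0+C_1+2)$ and $\ell_j=\min\{1,100(j-t)/W\}$. Define
$$\mathcal B_t=\{\|f_t+3K\|\le1\},\qquad\mathcal S^\pm=\big\{\|f_j+3K\mp\ell_jK\phi\|\le K/8\text{ for all }j\in I_t\big\}.$$

**Both scenarios have constant probability.** Choose $\chi\in H$ with $\|\chi-3K\|\le1$, and set
$$\psi_j=-(1-\varrho^{j-t})\chi\pm\ell_jK\phi.$$
On $\mathcal B_t$, the event $\max_{j\in I_t}\|\xi_{t,j}-\psi_j\|\le C_1$ implies $\mathcal S^\pm$. Shifting $\xi_{t,\cdot}$ by $\psi$ amounts to shifting each $g_j$ by $(\psi_j-\varrho\psi_{j-1})/\sqrt\varepsilon$, whose $H$-norm is $O(\sqrt\varepsilon)$. The total squared Cameron–Martin norm is thus $O(\varepsilon W)=O(1)$. Hence there is a constant $p>0$ with $\mathbb P(\mathcal S^\pm\mid\mathcal F_t)\ge p$ on $\mathcal B_t$.

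**The prediction errors are comparable.** Consider a regular continuation in either scenario. By (2), $\|\mu_j-\mu_t\|_t\le\Delta:=C\sqrt{LW\eta}$. Moreover, $\Delta\sqrt{s_t}=o(1)$ and $b_j(x_j)=o(1)$ on $I_t$. Comparing the acquisition values of $x_t$ and $x_j$, at time $j$ and at time $t$, gives
$$\mu_t(x_t)-o(1)\le\mu_j(x_j)\le\mu_t(x_t)+o(1)+\Delta\|v_j\|_t.$$
Let $G=\mu_t(x_t)+3K/2$. By condition 2, $G\ge K$. Since $15K/8\le-f_j\le33K/8$, we obtain
$$G\le e_j\le4G+\Delta\|v_j\|_t,\qquad\Delta\sum_{j\in I_t}\|v_j\|_t=o(W).\tag{12}$$

**One scenario forces regret.** In $\mathcal S^\pm$, a round with $\ell_j=1$ and $\pm\phi(x_j)\le1/2$ has regret at least $K/2-K/4\ge1$. Suppose the regret on $I_t$ is less than $W/100$. Then $\pm\phi(x_j)>1/2$ in all but $W/50+1$ rounds. By (12), the intervals of the exceptional rounds have total length at most $GW/10$, while all the intervals together cover $[0,GW]$. Thus
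$$\pm\int_0^{GW}\phi(x(\lambda))\,d\lambda\ge\Big(\frac12\cdot\frac9{10}-\frac1{10}\Big)GW\ge0.35\,W.$$
The number $G$ is the same for all continuations of a given history. By Lemma 5, regular continuations with regret below $W/100$ cannot exist for both signs. Therefore, on $\mathcal B_t$,
$$\mathbb P\big(I_t\text{ is not regular, or has regret at least }W/100\mid\mathcal F_t\big)\ge p.\tag{13}$$

### D.3 Summing over Windows

The event $\{\tau>n_0\}$ has probability at least $1/2$ for small $\varepsilon$ and is independent of $\xi_{n_0,t}$. Since $\varrho^{t-n_0}\to0$ uniformly for $t\ge T/2$,
$$\mathbb P(\mathcal B_t,\ \tau>n_0)\ge\tfrac12\mathbb P(\|g+3K\|\le\tfrac12)-o(1)\ge c.$$
Appendix C shows that $\mathbb P(n_0<\tau\le T)=o(1)$. Combining this with (10) and (13) gives
$$\sum_t\mathbb P\big(\tau>T,\ I_t\text{ has regret at least }W/100\big)\ge cT.$$
Each round lies in at most $W$ windows, so $\mathbb E[R_T\mathbf 1\{\tau>T\}]\ge cT/100$. For GP-UCB without resets, omit the events involving $\tau$. The restriction $T\le T_\theta$ is then not needed. ∎

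## E Proof of Theorem 3

Let $M=|\mathbb X|$. Suppose the current data has $n_x$ observations at $x$, with mean $\bar y_x$. Then $\mu_t=\sum_x\alpha_xk_x$, where $(\mathbf K+\sigma^2\operatorname{diag}(1/n_x))\alpha=\bar y$ and $\mathbf K$ is the kernel matrix of the visited points. The eigenvalues of $\mathbf K$ are bounded below by a positive constant. Hence, for visited $x$,
$$\|\mu_t\|\le C\|\bar y\|,\qquad|\mu_t(x)-\bar y_x|\le C\|\bar y\|/n_x,\qquad\sigma_t(x)\le\sigma/\sqrt{n_x}.\tag{14}$$
For $u\in H$, pair the identity $V_t(\mu_t-u)=\sum_xn_x(\bar y_x-u(x))k_x-\sigma^2u$ with $\mu_t-u$. The Cauchy–Schwarz inequality gives
$$\|\mu_t-u\|_t^2\le\sigma^2\|u\|_H^2+\sum_xn_x(\bar y_x-u(x))^2.\tag{15}$$

### E.1 Restarting

After an alarm, the objective need not follow the prior and the retained observation may be an outlier. The false-alarm bound of Section 2 therefore does not apply to later blocks. We use the following lemma instead.

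**Lemma 6.** *For every $A_0$ there is $p>0$ such that, for small $\varepsilon$, the following holds. Given any history ending in an alarm at time $t_0$ with $\|f_{t_0}\|\le A_0$, the next $n_0$ rounds contain at most one alarm with probability at least $p$.*

**Proof.** As in Lemma 3(a), freezing the objective at $f=f_{t_0}$ changes probabilities by $o(1)$. We prescribe the observations in four stages, using constants $n_1<n_2$ chosen below.

*Stage 1.* In the next round, the threshold in (1) is at most $c_1=z_1(1+\sigma)$. Require an observation with modulus in $[c_1+1,c_1+2]$ and sign opposite to the prediction. This raises an alarm and leaves a single bounded observation as data.

*Stage 2.* At ages up to $n_1$, require $|r_j|\le\min\{1,\sigma,\sigma^2/n_1\}$. No alarm occurs, since $z_1>1$. By (2), the posterior mean moves by at most one in total. So all observations in the data are bounded by a constant $Y\ge A_0+1$ that does not depend on $n_1$.

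*Stage 3.* At ages in $(n_1,n_2]$, require $|w_j|\le1/n_2$. The observations remain bounded by $Y$, so $|r_j|\le CY$ by (14). Choose $n_1$ with $\sigma z_{n_1}\ge CY$. Then no alarm occurs.

Each requirement so far places an observation in an interval of fixed length inside a fixed bounded set. Their joint probability is therefore at least a positive constant.

*Stage 4.* At every age $n>n_2$, require $|w_j|\le\sigma z_n$. Also require, for all $x$ and $l$, that the first $l$ noise terms observed at $x$ in this stage have a sum of modulus at most $\sigma\sqrt{l\ln(n_2+l)/(2M)}$. For large $n_2$, both requirements hold with probability at least $1/2$, by summability of $1/\pi_n$ and the law of the iterated logarithm.

The deviations $|y_j-f(x_j)|$ from the first three stages sum to at most $2Y(n_1+1)+1$. So (15) gives $\|\mu_j-f\|_j^2\le C'+\sigma^2\ln n$ at age $n$, where $C'$ does not depend on $n_2$. For large $n_2$, this is at most $\sigma^2z_n^2$. Then $|e_j|\le z_n\sigma_j(x_j)$ by (2), and no alarm occurs. ∎

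### E.2 Long Blocks Are Rare

The regret in round $t$ is at most $2\|f_t\|$. By the Cauchy–Schwarz inequality, any random set of rounds of expected size $o(T)$ contributes $o(T)$ to $\mathbb ER_T$. We may therefore work on the following events, which have probability $1-O(1/T)$ by Gaussian tail and union bounds:

- $\|f_t\|_H^2\le4M\ln T$ for all $t\le T$.
- Up to time $T$, any $l$ successive noise terms observed at one point have a sum of modulus at most $\sigma\sqrt{6l\ln T}$.

Put $m=2a\sigma L^{\theta-1/2}$, which tends to zero, and $N=\lceil m/\varepsilon\rceil$. Truncate the last block at $T$, and call a block *long* if its length $n$ is at least $6N$.

For $N\le n\le T$, we have $z_nm/\sigma\ge2aL^\theta$ and $\pi_n\le Cn\exp(aL^\theta)$. With $J_n=\lceil n/L^2\rceil$, the bound in Lemma 4 is at most $\exp(-ce^{L^\theta}/L^3)\le T^{-3}$. Taking a union bound over starting times and $n$, we may assume that every long block of length $n$ has at most $J_n$ rounds that are $(n,m)$-exposed.

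Take such a block and its most frequent query $x$. Let $I$ be the later half of the visits to $x$, rounded down, so that $|I|\ge n/(3M)$. For $j\in I$, let $\bar f_j$ be the mean of $f_i(x)$ over the observations at $x$ in the current data. There are at least $|I|$ of these. By (14),
$$|\mu_j(x)-\bar f_j|+z_n\sigma_j(x)\le C\sqrt{L/N}\le m.$$
Thus $|f_j(x)-\bar f_j|\le2m$ unless $j$ is exposed.

Each visit moves $\bar f_j$ by at most $|f_j(x)-\bar f_j|/|I|$. Its total movement over $I$ is therefore at most $2m+C\sqrt L\,J_n/|I|\le3m$. It follows that in at least $|I|-J_n\ge n/(4M)$ rounds of the block, $f_j(x)$ lies in one interval of length $7m$.

Partition time into fixed cells of length $N$. Call a cell *flat* if, for some $x$, at least $N/(8M)$ of its values $f_j(x)$ lie in one interval of length $7m$. The cells that are not flat hold at most $(n+2N)/(8M)\le n/(6M)$ of the rounds just found. So flat cells cover at least $n/(12M)$ rounds of each long block.

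For $i<j$ in one cell, $f_j(x)$ given $f_i$ is Gaussian with variance at least $c\varepsilon(j-i)$. The expected number of pairs with $|f_j(x)-f_i(x)|\le7m$ is thus at most
$$\sum_{i<j}\frac{Cm}{\sqrt{\varepsilon(j-i)}}\le CN^2\sqrt m.$$
A flat cell has at least $cN^2$ such pairs for some $x$, so a cell is flat with probability $O(\sqrt m)$. The expected total length of the long blocks is therefore $O(\sqrt m\,T)=o(T)$.

### E.3 Regret in Short Blocks

We may ignore the rounds $t<\sqrt T$. Let $\Delta_t$ be the maximum of $\|f_i-f_t\|$ over $\max\{1,t-6N\}\le i\le t$. By Lemma 2(a), $\mathbb E\Delta_t=O(\sqrt m)$.

For a round $t$ in a block that is not long, split each observation in the data as
$$y_i=\big(f_t(x_i)+w_i\big)+\big(f_i(x_i)-f_t(x_i)\big).$$
The posterior mean is linear in the observations. Apply (15) with $u=f_t$ to the first part and (14) to the second. For all $x$, this gives
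$$|\mu_t(x)-f_t(x)|\le\sqrt{10M\ln T}\,\sigma_t(x)+C\Delta_t\le b_t(x)+C\Delta_t.$$
The regret in round $t$ is therefore at most $2b_t(x_t)+C\Delta_t$. The second term contributes $o(T)$ in expectation. By (4), the first sums to at most $CL\sqrt n$ over a block of length $n$.

Fix $A_0$, and let $Z$ count the alarms at times $t_0\le T$ with $\|f_{t_0}\|\le A_0$. Any $n_0$ consecutive rounds contain at most two alarms that are followed by the event of Lemma 6. Hence $\mathbb EZ\le2(T/n_0+1)/p$. By the Cauchy–Schwarz inequality, the terms $b_t(x_t)$ in the first block and in the blocks following these alarms have expected sum at most
$$CL\sqrt{T(1+\mathbb EZ)}=o(T).$$

A round in any remaining short block has $\|f_t\|>A_0-1$ or $\Delta_t>1$. Bounding its regret by $2\|f_t\|$, we obtain
$$\limsup_{\varepsilon\to0}\frac{\mathbb ER_T}T\le2\,\mathbb E\big[\|g\|\,\mathbf 1\{\|g\|>A_0-1\}\big].$$
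Letting $A_0\to\infty$ completes the proof. ∎
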